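# A Short Proof of the Validity of Perturbation-Assisted Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Liu, Shen, and Shen on the validity of Perturbation-Assisted Inference (PAI). The theorem bounds the Kolmogorov–Smirnov error of a distribution simulated from synthetic data by a Monte Carlo term plus a total variation term. Its difficult part is a uniform deviation inequality with the optimal exponent. We prove that inequality by adding one atom to the sampling distribution, with a mass given in closed form. The argument uses product measures and one-variable calculus, and needs no martingale theory, saddle point, or relative entropy. It also improves $\log(4/\delta)$ in the original bound to $\log(2/\delta)$. As in the original proof, the statistic is real-valued. For vector statistics, we show that the stated bound is false and prove a replacement.

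## I. Introduction

A test calibrated on synthetic data is only as reliable as the simulated distribution of its statistic. Liu, Shen, and Shen [1] quantify this reliability for their generator, Perturbation-Assisted Sample Synthesis (PASS). Suppose that a statistic $H$ is evaluated on $D$ synthetic samples of size $n$, generated from an estimate $\tilde F_Z$ of the data distribution $F_Z$. Their main result, Theorem 1 of [1], states that with probability at least $1-\delta$,

$$
\mathrm{KS}(\tilde F_{H(Z')},F_H)\le \sqrt{\frac{\log(4/\delta)}{2D}}+n\,\mathrm{TV}(\tilde F_Z,F_Z). \tag{1}
$$

Here $\tilde F_{H(Z')}$ and $F_H$ are the simulated and true cumulative distribution functions (CDFs) of $H$.

The argument in [1] applies Hoeffding's bound [2] at a fixed real threshold and then takes a supremum over thresholds. The exceptional event depends on the threshold, so this step needs a separate proof. In fact, for an exact generator, (1) is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3] with leading constant $4$. Quoting a sharp form of that inequality would repair the argument, but would leave the whole difficulty inside the citation.

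Several proofs of the sharp DKW inequality are known. Massart [4] obtained the optimal constant $2$ through long analytic estimates. Reeve [5] gave a much shorter proof, which also yields local refinements and the one-sided bound at every confidence level. He applies Doob's inequality to a family of reverse martingales and selects one member by proving that a saddle point exists. Le Boudec [6] has since presented a proof that he describes as simpler and less technical. We had access only to part of the abstract of [6]. Our detailed comparison is therefore with [5], and we cannot exclude overlap with [6].

This paper retains the likelihood ratio behind Reeve's martingale and removes the optimization over its parameter. Specifically,

1. **An Explicit Parameter.** We require one convex function to have its minimum at $4\varepsilon$, the exponential tilt in Hoeffding's bound for a deviation $\varepsilon$. This is a linear equation for the parameter, and its solution works at all thresholds at once. This step is the main simplification.

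2. **A Direct Uniform Bound.** We compare two product measures on the pieces of the bad event. The comparison applies to every distribution, with or without atoms, and uses no order statistics or quantile transform.

3. **No Rank Theory.** Relabeling the noise removes the rank matching in PASS from the analysis. The sampling lemma of [1] is not needed.

Section II describes the generator, and Section III defines the tests. Section IV states the guarantees and compares the proof with earlier work. Section V concludes. The supplementary materials contain all proofs, which rely on none of the cited results.

## II. Sample Synthesis with Rank Matching

Let $Z=(Z_i)_{i=1}^n$ be an independent and identically distributed (iid) inference sample from $F_Z$. A generator $\tilde G$ is fitted on a holdout sample $\mathbb S_h$, in which we include any randomness used in training. All maps are measurable, and a distribution is identified with its CDF. We write

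$$
\mathrm{KS}(F,F')=\sup_x|F(x)-F'(x)|,\qquad \mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|.
$$

### A. The Generator

PASS [1] uses a base distribution $F_U$, a noise distribution $F_e$, and a map $W$ such that $W(U;e)\sim F_U$ for independent $U\sim F_U$ and $e\sim F_e$. The fitted distribution $\tilde F_Z$ is the law of $\tilde G(U)$ with $\tilde G$ held fixed. For $d=1,\dots,D$, a synthetic sample $Z'^{(d)}$ is produced in three steps.

1. Draw fresh iid variables $U^{(d)}_1,\dots,U^{(d)}_n$ from $F_U$.
2. Compute a permutation $r_d$ of $\{1,\dots,n\}$ from $(\mathbb S_h,Z,U^{(d)})$.
3. Draw fresh iid variables $e^{(d)}_1,\dots,e^{(d)}_n$ from $F_e$, and set

$$
Z_i'^{(d)}=\tilde G\big(W(U^{(d)}_{r_d(i)};e^{(d)}_i)\big),\qquad i=1,\dots,n.
$$

In [1], $r_d$ matches multivariate ranks. Here it may be chosen by any rule.

### B. Sampling Properties

A statistic $H$ is *permutation-invariant* if reordering its $n$ arguments leaves it unchanged. Put $H_d=H(Z'^{(d)})$.

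**Lemma 1** (Sampling property). *Let $H$ be permutation-invariant. Given $(\mathbb S_h,Z)$, the variables $H_1,\dots,H_D$ are iid, with the law that $H$ has under $\tilde F_Z^{\otimes n}$.*

For such statistics, PASS therefore behaves like ordinary simulation from the fitted distribution.

## III. Inference from Synthetic Samples

PAI estimates the CDF $F_H$ of $H(Z)$ by

$$
\tilde F_{H(Z')}(x)=\frac1D\,\#\{d:H_d\le x\}.
$$

For testing, $F_Z$ is the data distribution under the null hypothesis. The lower, upper, and two-sided Monte Carlo P-values of a real statistic are

$$
p_-=\frac{\#\{d:H_d\le H(Z)\}}D,\qquad
p_+=\frac{\#\{d:H_d\ge H(Z)\}}D,\qquad
2\min(p_-,p_+). \tag{2}
$$

The test at level $\alpha\in(0,1)$ rejects when the chosen P-value is at most $\alpha$.

## IV. Statistical Guarantees

### A. Inference with a Holdout Sample

**Theorem 1** (Validity of PAI). *Let $\mathbb S_h$ be independent of $Z$, and let $H$ be real-valued and permutation-invariant. For all $n,D\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

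$$
\mathrm{KS}(\tilde F_{H(Z')},F_H)\le \sqrt{\frac{\log(2/\delta)}{2D}}+n\,\mathrm{TV}(\tilde F_Z,F_Z). \tag{3}
$$

*This holds conditionally on $(\mathbb S_h,Z)$, and hence unconditionally. If $\eta$ is the minimum of $1$ and the right side of (3), each P-value $p$ in (2) satisfies*

$$
\Pr(p\le\alpha)\le\alpha+\delta+2\,\mathrm E\,\eta. \tag{4}
$$

*In particular, $\limsup\Pr(p\le\alpha)\le\alpha$ when $D\to\infty$ and $n\,\mathrm{TV}(\tilde F_Z,F_Z)\to0$ in probability.*

Theorem 1 implies (1) and the accompanying validity claim of [1]. It requires no continuity of $F_H$.

The idea of the proof is to add an atom of mass $\lambda$ at $-\infty$ to the law of $H_d$ and renormalize. Suppose that exactly $k$ draws lie at or below a threshold where the CDF equals $t$. The atom multiplies the probability of this event by

$$
(1+\lambda/t)^k(1+\lambda)^{-D}, \tag{5}
$$

wherever the remaining draws lie. One explicit $\lambda$ makes this factor at least $e^{2D\varepsilon^2}$ whenever $k>D(t+\varepsilon)$. The new probability of the bad event is at most one, so its old probability is at most $e^{-2D\varepsilon^2}$.

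**Remark 1** (Connection with earlier proofs). The factor (5) is Reeve's martingale [5]. Splitting the bad event at its last crossing is the classical device behind the maximal inequalities of Ville and Doob. The elementary inequality that gives our convexity also appears in [5], in the form $\log(1+z)>2z/(2+z)$. Estimate (8) below is Hoeffding's lemma [2].

The difference lies in the choice of $\lambda$. The proof in [5] inverts the Bernoulli relative entropy, constructs two continuous optimizer maps through an implicit function lemma, and finds a fixed point of their composition. It then treats the endpoints by a limit and applies a Pinsker-type inequality. Those steps give more than Theorem 1 needs. Here they are all replaced by Lemma 2, whose proof consists of two second-derivative computations.

### B. Pivotal Inference

Suppose that $F_Z=F(\cdot\,;\theta)$ and that $\tilde\theta$ is a permutation-invariant estimator with values in the parameter space. A real quantity $H(Z)=T(\tilde\theta(Z),\theta)$ is *pivotal* if its CDF $F_H$ is the same for every $\theta$. The same proof recovers Theorem 2 of [1].

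**Theorem 2** (Pivotal statistics). *Let $H$ be pivotal. Run PASS with $\tilde F_Z=F(\cdot\,;\tilde\theta(Z))$, and set $H_d=T(\tilde\theta(Z'^{(d)}),\tilde\theta(Z))$. Then (3) and (4) hold with the total variation term removed. No holdout sample is needed.*

### C. Vector Statistics

The notation of [1] permits a vector $H$, although its proof takes real thresholds and its test statistics are real. The next result shows that (1) cannot hold for all vector statistics, and gives a bound that does. Inequalities between vectors are coordinatewise.

**Proposition 1** (Vector statistics). *In the setting of Theorem 1, allow $H$ to take values in $\mathbb R^m$.*

*(a) For every $\delta\in(0,1)$ and $D>\frac12\log(4/\delta)$, there are examples with $\tilde F_Z=F_Z$ in which the probability of (1) tends to $0$ as $m\to\infty$.*

*(b) For every $m$, with probability at least $1-\delta$,*

$$
\mathrm{KS}(\tilde F_{H(Z')},F_H)\le \sqrt{\frac{\log(2D^{m-1}/\delta)}{2D}}+\frac{m-1}{D}+n\,\mathrm{TV}(\tilde F_Z,F_Z).
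$$

Part (b) reduces to (3) when $m=1$. In every fixed dimension, it shows that the simulated CDF is consistent under the conditions given in [1].

## V. Conclusion

The validity of PAI follows from a relabeling of the noise, a total variation bound for product measures, and a uniform bound on the Monte Carlo error. The last is the only difficult step. An added atom of explicit mass reduces it to the convexity of $s/(e^s-1)$ and Hoeffding's lemma, with no loss in Massart's constant.

---

# Supplementary Materials

## VI. Overview

Section VII proves the uniform deviation bound. Section VIII proves Lemma 1 and Theorem 1, followed by the pivotal and vector results.

## VII. Technical Lemmas for Theorem 1

**Lemma 2** (Mass of the atom). *For every $\varepsilon>0$ there is $\lambda>0$ such that*

$$
(t+\varepsilon)\log(1+\lambda/t)\ \ge\ \log(1+\lambda)+2\varepsilon^2\qquad\text{for all }t>0. \tag{6}
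$$

**Proof of Lemma 2:** Let $\varphi(s)=s/(e^s-1)$ for $s>0$. The trapezoid bound for $\int_0^s e^u\,du$ gives $e^s-1\le s(e^s+1)/2<se^s$. Hence

$$
\varphi'(s)=\frac{e^s-1-se^s}{(e^s-1)^2}<0,\qquad
\varphi''(s)=\frac{e^s\,[\,s(e^s+1)-2(e^s-1)\,]}{(e^s-1)^3}\ge0 .
$$

Set

$$
a=4\varepsilon,\qquad \lambda=-\frac{\varepsilon}{\varphi'(a)}>0,\qquad w=\frac{\lambda}{e^a-1}.
$$

The convex function $g(s)=\varepsilon s+\lambda\varphi(s)$ has $g'(a)=0$, so it is minimized at $a$. At $s=\log(1+\lambda/t)$ we have $\lambda\varphi(s)=ts$. Therefore

$$
(t+\varepsilon)\log(1+\lambda/t)=g(s)\ge g(a)=wa+4\varepsilon^2. \tag{7}
$$

Next, the function $L(u)=\log(1+w(e^u-1))$ on $u\ge0$ satisfies $L(0)=0$, $L'(0)=w$, and $L''=L'(1-L')\le\frac14$. These facts hold for every $w>0$. Taylor's formula gives

$$
\log(1+\lambda)=L(a)\le wa+a^2/8=wa+2\varepsilon^2. \tag{8}
$$

Together, (7) and (8) give (6). $\square$

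**Lemma 3** (Uniform deviation; the inequality of [4], [5]). *Let $F_D$ be the empirical CDF of iid real variables $X_1,\dots,X_D$ with CDF $F$. For every $\varepsilon>0$, each of the events*

$$
\Big\{\sup_x\,(F_D(x)-F(x))>\varepsilon\Big\},\qquad \Big\{\sup_x\,(F(x)-F_D(x))>\varepsilon\Big\}
$$

*has probability at most $e^{-2D\varepsilon^2}$.*

**Proof of Lemma 3:** Regard the law $\mu$ of $X_1$ as a measure on $[-\infty,\infty)$. With $\lambda$ from Lemma 2, define the probability measure

$$
\nu=\frac{\mu+\lambda\,\delta_{-\infty}}{1+\lambda},
$$

where $\delta_{-\infty}$ is the unit mass at $-\infty$.

Fix a finite set $K\subset\mathbb R$. Let $A$ be the set of $y\in[-\infty,\infty)^D$ such that

$$
\#\{d:y_d\le x\}>D\,(F(x)+\varepsilon)\quad\text{for some }x\in K.
$$

Partition $A$ into finitely many cells according to the largest such $x$ and the set $I=\{d:y_d\le x\}$. Moving the coordinates in $I$ within $[-\infty,x]$ changes no count at a threshold $x'\ge x$. Each nonempty cell is therefore a product

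$$
C=[-\infty,x]^I\times B,\qquad B\subset(x,\infty)^{I^c}.
$$

Put $t=F(x)$ and $k=|I|$, so that $k>D(t+\varepsilon)$. Let $b=\mu^{\otimes I^c}(B)$, with $b=1$ if $I^c$ is empty. Then

$$
\mu^{\otimes D}(C)=t^k\,b,\qquad \nu^{\otimes D}(C)=\frac{(t+\lambda)^k\,b}{(1+\lambda)^D}.
$$

If $t>0$, Lemma 2 gives $(1+\lambda/t)^k\ge(1+\lambda)^De^{2D\varepsilon^2}$, and so

$$
\mu^{\otimes D}(C)\le e^{-2D\varepsilon^2}\,\nu^{\otimes D}(C).
$$

If $t=0$, the same inequality holds because its left side is zero. Summing over the cells yields $\mu^{\otimes D}(A)\le e^{-2D\varepsilon^2}$.

Now let $K$ increase to $\mathbb Q$. Since $F_D-F$ is right-continuous, this bounds the first event. Applying that bound to $-X_1,\dots,-X_D$ controls $\sup_x(F(x-)-F_D(x-))$, which equals the supremum in the second event. $\square$

## VIII. Proofs of the Main Results

**Proof of Lemma 1:** Condition on $(\mathbb S_h,Z)$, and relabel the noise as $\bar e^{(d)}_j=e^{(d)}_{r_d^{-1}(j)}$. Given also all the base variables $U^{(d)}_j$, the permutations are fixed, so the array $\bar e$ is iid from $F_e$. This conditional law does not depend on the base variables. Thus the $nD$ pairs $(U^{(d)}_j,\bar e^{(d)}_j)$ are iid from $F_U\otimes F_e$, and the points $\tilde G(W(U^{(d)}_j;\bar e^{(d)}_j))$ are iid from $\tilde F_Z$. For each $d$, these points are a reordering of $Z'^{(d)}$, so $H$ takes the value $H_d$ on them. $\square$

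**Proof of Theorem 1:** Condition on $(\mathbb S_h,Z)$, and let $F$ be the CDF of $H$ under $\tilde F_Z^{\otimes n}$. By Lemmas 1 and 3, with probability at least $1-\delta$,

$$
\mathrm{KS}(\tilde F_{H(Z')},F)\le\sqrt{\frac{\log(2/\delta)}{2D}}.
$$

Pass from $\tilde F_Z^{\otimes n}$ to $F_Z^{\otimes n}$ by replacing one factor at a time. By Fubini's theorem, each replacement changes the probability of $\{H\le x\}$ by at most $\mathrm{TV}(\tilde F_Z,F_Z)$. Hence

$$
\mathrm{KS}(F,F_H)\le n\,\mathrm{TV}(\tilde F_Z,F_Z), \tag{9}
$$

and the triangle inequality proves (3).

For (4), let $p^*$ be the exact counterpart of $p$, namely $F_H(H(Z))$, or $1-F_H(H(Z)-)$, or twice their minimum. Then $|p-p^*|\le2\,\mathrm{KS}(\tilde F_{H(Z')},F_H)$. Since $p^*$ is an exact P-value and $Z$ is independent of $\mathbb S_h$, we have $\Pr(p^*\le u\mid\mathbb S_h)\le u$ for all $u\ge0$. The quantity $\eta$ is determined by $\mathbb S_h$, so (3) gives

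$$
\Pr(p\le\alpha\mid\mathbb S_h)\le\delta+\Pr(p^*\le\alpha+2\eta\mid\mathbb S_h)\le\alpha+\delta+2\eta.
$$

Taking expectations proves (4). For the last assertion, take $\delta=1/D$. Then $\eta\to0$ in probability, and $\eta\le1$ gives $\mathrm E\,\eta\to0$. $\square$

**Proof of Theorem 2:** The proof of Lemma 1 does not use independence of $\mathbb S_h$ and $Z$, so we may take $\mathbb S_h=Z$. Given $Z$, apply it to the statistic $z\mapsto T(\tilde\theta(z),\tilde\theta(Z))$. By pivotality, the $H_d$ are conditionally iid with CDF $F_H$. Lemma 3 gives (3) without its second term. Now $\eta$ is deterministic, and the argument for (4) applies without conditioning. $\square$

**Proof of Proposition 1:**

**Part (a):** Take $n=1$, let $\tilde F_Z=F_Z$ be uniform on $[0,1]^m$, and let $H$ be the identity. Let $M$ be the coordinatewise maximum of $H_1,\dots,H_D$. Then $\tilde F_{H(Z')}(M)=1$, whereas $\mathrm E\,F_H(M)=(D/(D+1))^m$. The right side of (1) is a number $\rho<1$ that does not depend on $m$. By Markov's inequality, the probability of (1) is at most

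$$
\Pr\big(F_H(M)\ge1-\rho\big)\le\frac{1}{1-\rho}\Big(\frac D{D+1}\Big)^m\longrightarrow0 .
$$

**Part (b):** Condition on $(\mathbb S_h,Z)$, and let $\mu$ be the common law of the $H_d$. For $j<m$ and $0<k<D$, let $\xi_{j,k}$ be the lower $k/D$ quantile of the $j$th marginal of $\mu$. Put $\xi_{j,0}=-\infty$ and $\xi_{j,D}=\infty$. Each open interval $(\xi_{j,k-1},\xi_{j,k})$ has marginal mass at most $1/D$.

Given $x\in\mathbb R^m$, choose $k_j$ with $\xi_{j,k_j-1}\le x_j<\xi_{j,k_j}$ for each $j<m$, and set

$$
B^-=\prod_{j<m}(-\infty,\xi_{j,k_j-1}],\qquad B^+=\prod_{j<m}(-\infty,\xi_{j,k_j}).
$$

The orthant $\{y\le x\}$ lies between $B^-\times(-\infty,x_m]$ and $B^+\times(-\infty,x_m]$, whose $\mu$-masses differ by at most $(m-1)/D$. As $x$ varies, at most $D^{m-1}$ boxes of each kind occur.

For a box $B$, let $f_B(y)=\arctan y_m$ if $(y_1,\dots,y_{m-1})\in B$, and $f_B(y)=2$ otherwise. Then $B\times(-\infty,x_m]=\{f_B\le\arctan x_m\}$. Apply the first bound of Lemma 3 to $(f_{B^+}(H_d))_{d=1}^D$ for every $B^+$, and the second to $(f_{B^-}(H_d))_{d=1}^D$ for every $B^-$. Outside an event of probability at most $2D^{m-1}e^{-2D\varepsilon^2}$,

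$$
\sup_x\big|\tilde F_{H(Z')}(x)-\mu\{y\le x\}\big|\le\varepsilon+\frac{m-1}D .
$$

Choose $\varepsilon$ so that $2D^{m-1}e^{-2D\varepsilon^2}=\delta$, and add (9), whose proof holds in every dimension. $\square$
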